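# Sample–Computation Trade-offs for High-Dimensional Convex Stochastic Bi-level Optimization over ℓ₁ and Nuclear-Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free methods solve convex stochastic compositional problems from $O(\epsilon^{-2})$ samples, which matches the single-level rate. We show that when the inner noise is spread over many directions, the limit $\epsilon^{-2}$ is computational rather than statistical. We consider bi-level problems that are smooth in the norm of the constraint set, with a strongly convex inner problem and a convex population objective. The inner gradient noise is sub-Gaussian, with variance proxy at most $1$ in each direction and $r$ in total. Over the $\ell_1$ ball of $\mathbb R^d$, the optimal number of reusable samples for algorithms making $T$ outer oracle calls at feasible points is
$$\Theta\Big(\frac r\epsilon+\frac{r\log d}{\epsilon^2\log T}\Big),$$
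provided that $\epsilon$ is small, $d\ge\epsilon^{-4}$, $r\ge\epsilon^{-3}\log 2d$ and $T\ge(2d)^3$. A Frank-Wolfe-type method that adds $k$ atoms at a time attains the whole curve. For the nuclear-norm ball we prove the analogous statement up to a factor $\log(1/\epsilon)$. The oracle lower bounds are unconditional. Under the randomized exponential time hypothesis, the $\ell_1$ trade-off also holds for running time when the outer function is given explicitly, for fixed $\epsilon$ and large $d$.

## I. Introduction

We study the stochastic bi-level problem
$$\min_{x\in\mathcal X}\;Q(x):=F(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^n}G(x,y).\tag{1}$$
The functions $F$ and $G$ are expectations, and $G$ is strongly convex in $y$. The set $\mathcal X$ is an $\ell_1$ ball or a nuclear-norm ball.

Akhtar, Bedi, Thomdapu and Rajawat [1] introduced projection-free methods for (1), motivated by large sparse and low-rank problems. For convex $Q$, their method SBFW uses $\tilde O(\epsilon^{-3})$ samples. In the compositional case, where $y^\star(x)$ is itself an expectation, their method SCFW uses $O(\epsilon^{-2})$ samples. The second rate is generally regarded as final, because it matches the lower bound for single-level problems [6].

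These bounds contain the total variance $r$ of the inner noise, so the bound for SCFW is really $O(r/\epsilon^2)$. This cannot be improved if all the noise lies in one direction. In large problems, however, the variance is often of order one per direction, and $r$ grows with the inner dimension. This leads to the question:

*How many samples does a convex bi-level problem with a high-dimensional inner variable require, and can an efficient algorithm work with that number?*

We show that for large $r$ the answer to the first part is $\Theta(r/\epsilon)$, and the answer to the second is no. Table I summarizes the results.

| Reference | Problem | Outer calls | Samples |
|---|---|---|---|
| SCFW [1] | Compositional, Euclidean smoothness | $O(1)$ per sample | $O(r/\epsilon^2)$ |
| Theorem 1 | Bi-level | $d^{O(k)}$ | $O(r/(k\epsilon^2))$ |
| Theorem 2 | Already compositional | at most $d^{k/8}$ | $\Omega(r/(k\epsilon^2))$ |
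| Theorems 1 and 3 | Bi-level | unlimited | $\Theta(r/\epsilon)$ |

*Table I. Convex objectives over the $\ell_1$ ball, for $d\ge\epsilon^{-4}$, $r\ge\epsilon^{-3}\log 2d$ and $1\le k\le c/\epsilon$. The last three rows use Assumption 1.*

### A. Motivating Example

Suppose that each sample $\xi$ is an unknown $d\times d$ matrix plus standard Gaussian noise. The inner problem denoises it by minimizing
$$\mathbb E\big[\tfrac12|y-\xi|^2\big]+\lambda|x-y|^2+\text{(a smooth convex penalty on } y).$$
The outer problem chooses $x$ in the nuclear-norm ball. This is a smooth, fully observed version of the denoising formulation in [1]. The inner gradient noise is standard Gaussian, so $r=d^2$.

From $N$ samples, $y^\star(x)$ can be estimated only to accuracy $\sqrt{r/N}$. A hypergradient estimate may inherit this error, which explains the bound $r/\epsilon^2$. The *value* $Q(x)$ can be estimated much more accurately. Its first-order error involves a single direction of the noise and has size $N^{-1/2}$, and its second-order error has size $r/N$.

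The estimated objective is therefore close to $Q$ in value, but it need not be convex. The trade-off below measures the cost of minimizing it.

### B. Related Work

**Bi-level and compositional optimization.** Convexity of the overall objective, without convexity of its parts, is a standard hypothesis [1], [2], [3], [5]. The rate $O(\epsilon^{-2})$ is known for nested problems with convex layers [4] and for projection-free multi-level problems [5]. Lower bounds are known for deterministic convex bi-level problems [7] and for stochastic first-order oracles in the non-convex case [8], [9], [10]. These works count oracle calls, and the stochastic ones describe the noise by its total variance. To our knowledge, no earlier work trades samples against computation for (1).

**Estimation of smooth functionals.** The error $N^{-1/2}+r/N$ for a smooth function of a Gaussian mean is classical [11], [12]. Lemma 1 obtains it for an implicitly defined parameter, using a linearization in the style of [13]. Theorem 3 adapts the signed-bump lower bounds of [11], [12].

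**Approximately convex minimization.** Algorithms for functions that are close to convex appear in [14]. Query lower bounds appear in [15], [16]. From the latter we take the idea of flattening a function wherever a query has little overlap with a hidden solution. In our setting the function oracle is exact, and the flattening is caused by the shortage of samples.

**Statistical–computational trade-offs.** Such trade-offs are known in PAC learning [17] and sparse PCA [18], [19]. The use of codes to hide a secret from a small sample goes back to [17]. Blanc, Koch, Strassle and Tan [20] obtain trade-offs in learning from worst-case hardness by encoding a satisfying assignment in the data. Theorem 4 follows this strategy. The additional task here is to build an explicit smooth function that is exactly convex in $x$ at the true inner solution.

### C. Contributions

- We give an algorithm that uses $O(r/(k\epsilon^2))$ samples when $r$ is large, by searching over $k$ atoms per step (Theorem 1). It needs only inner gradients and outer values. It uses no Hessians and no smoothness of individual samples.
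- We prove matching lower bounds for all randomized algorithms that query feasible points (Theorems 2 and 3). The hard instances have a quadratic inner problem, additive Gaussian noise and a noiseless outer function. For large $d$ and $r$, a gap remains under the Euclidean smoothness used in [1]. On the nuclear-norm ball it is the full gap between $r/\epsilon$ and $r/\epsilon^2$.
- Under the randomized exponential time hypothesis, we show that the $\ell_1$ lower bound persists when the algorithm is given the code of the outer function (Theorem 4).

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the norm whose unit ball is $\mathcal X$. The positive constants $c,C$ depend only on the parameters $L,\mu$ of Assumption 1 and may change from line to line. In Theorems 2–4 they are absolute.

## II. Problem Formulation

Let $F(x,y)=\mathbb E f(x,y;\theta)$ and $G(x,y)=\mathbb E g(x,y;\xi)$, where $\theta$ and $\xi$ are independent. We treat two constraint sets.

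- **Vector case:** $\mathcal X$ is the unit $\ell_1$ ball of $\mathbb R^d$, and $H:=\log d$.
- **Matrix case:** $\mathcal X$ is the unit nuclear-norm ball of $\mathbb R^{d\times d}$, and $H:=d$.

An **$(N,T)$-algorithm** is a randomized procedure that works with $N$ independent pairs $(\theta_i,\xi_i)$ and returns a point of $\mathcal X$. It may use the functions $g(\cdot,\cdot;\xi_i)$ without limit. It may make at most $T$ *outer calls*. Each outer call returns the value and derivatives of one function $f(\cdot,\cdot;\theta_i)$ at a chosen point of $\mathcal X\times\mathbb R^n$.

Free access to the inner samples strengthens the lower bounds. Our algorithm makes only one pass over them for each point at which it estimates $Q$.

## III. Algorithm Development

The algorithm uses regularity constants $L$, $\mu$ and $L_Q$, which are defined in Section IV.

### A. Estimating Objective Values

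Fix an accuracy $a\in(0,1]$ and a confidence parameter $\ell\ge1$. For a sufficiently large constant $C_1$, set
$$N_0=C_1\Big(\frac ra+\frac{\ell}{a^2}\Big),\quad b=\Big\lceil \frac{C_1\ell}{a^2}\Big\rceil,\quad q=1-\frac{\mu}{2L},\quad J=\Big\lceil\frac{\log N_0}{\log(1/q)}\Big\rceil .$$
Split the inner samples into disjoint batches $\mathcal B_0,\dots,\mathcal B_{J-1}$ of sizes $b_j=\lceil N_0q^{(J-j)/2}\rceil$. The same batches are used for every $x$.

> **Algorithm 1: the estimate $\hat Q(x)$**
> 1. Set $y_0=0$.
> 2. For $j=0,\dots,J-1$, set $y_{j+1}=y_j-\frac1{Lb_j}\sum_{\xi\in\mathcal B_j}\nabla_yg(x,y_j;\xi)$.
> 3. Return $\hat Q(x)=\frac1b\sum_{i\le b}f(x,y_J;\theta_i)$.

### B. The $k$-Atom Frank-Wolfe Algorithm

In the vector case, let $\mathcal A=\{\pm e_i\}$ and $h=\log 2d$. In the matrix case, let $\mathcal A$ consist of the products $uv^\top$, where $u,v$ range over a minimal $\epsilon/(8L_Q)$-net of the unit sphere, and let $h=2d\log(1+16L_Q/\epsilon)$.

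In both cases $\mathcal A$ has at most $e^h$ elements, and every point of $\mathcal X$ is within $\epsilon/(4L_Q)$ of $\operatorname{conv}\mathcal A$ in the norm $\|\cdot\|$.

> **Algorithm 2: $k$-atom Frank-Wolfe**
> 1. Set $x_0=0$.
> 2. For $t=0,\dots,R-1$, let $x_{t+1}$ minimize $\hat Q$ over the points
> $$(1-\eta_t)x_t+\frac{\eta_t}{k}(s_1+\dots+s_k),\qquad s_1,\dots,s_k\in\mathcal A.$$
> 3. For convex $Q$, return $x_R$. For non-convex $Q$, return the first $x_t$ with $\hat Q(x_{t+1})>\hat Q(x_t)-4a$, or $x_R$ if there is none.

For $k=1$ this is the greedy form of Frank-Wolfe [21]. Using $k$ atoms divides the curvature cost of a step by $k$. The method can then take $k$ times fewer steps and tolerate a $k$ times larger error in each.

## IV. Convergence Analysis

**Convergence criteria.** A point $x\in\mathcal X$ is an *$\epsilon$-solution* if $Q(x)-\min_{\mathcal X}Q\le\epsilon$. For non-convex $Q$ we use the Frank-Wolfe gap $\mathcal G(x)=\max_{v\in\mathcal X}\langle\nabla Q(x),x-v\rangle$.

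**Assumption 1.** Let $L\ge1\ge\mu>0$ and $r\ge1$. The following hold on $\mathcal X\times\mathbb R^n$, equipped with the norm $\|x\|+|y|$.

1. $F$ is $L$-Lipschitz and has an $L$-Lipschitz derivative.
2. $G$ is $\mu$-strongly convex in $y$. The map $\nabla_yG$ is $L$-Lipschitz and has an $L$-Lipschitz derivative. Moreover $|y^\star(x)|\le L$.
3. At each $(x,y)$ there is a matrix $0\preceq\Sigma\preceq I$ with $\operatorname{tr}\Sigma\le r$ such that $\zeta=\nabla_yg(x,y;\xi)-\nabla_yG(x,y)$ satisfies
$$\mathbb E\,e^{\langle w,\zeta\rangle}\le e^{w^\top\Sigma w/2}\quad\text{for all }w.\tag{2}$$
The outer noise $f(x,y;\theta)-F(x,y)$ is sub-Gaussian with variance proxy $1$.

Measuring $x$ in the norm of $\mathcal X$ is the usual affine-invariant convention for Frank-Wolfe methods. We call an instance *Euclidean* if Assumption 1 holds with $|x|$ in place of $\|x\|$. This is a stronger requirement, since $|x|\le\|x\|$.

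The derivative $Dy^\star=-[\nabla^2_{yy}G]^{-1}D_x\nabla_yG$ is bounded and Lipschitz, whichever norm is used for $x$. Hence $Q$ is $L_Q$-Lipschitz and has an $L_Q$-Lipschitz derivative, for some $L_Q\ge1$ depending only on $L$ and $\mu$; compare [2, Lemma 2.2].

The analysis rests on two lemmas.

**Lemma 1.** *Under Assumption 1, Algorithm 1 uses at most $C(r/a+\ell/a^2)$ samples and $C\ell/a^2$ outer calls. For each fixed $x\in\mathcal X$,*
$$\Pr\big(|\hat Q(x)-Q(x)|>a\big)\le5e^{-\ell}.$$

The dimension $r$ multiplies neither $a^{-2}$ nor $\ell$. This allows one sample to serve exponentially many points.

**Lemma 2.** *Under Assumption 1, let $x\in\mathcal X$, $z\in\operatorname{conv}\mathcal A$ and $\eta\in[0,1]$. There are $s_1,\dots,s_k\in\mathcal A$ with*
$$Q\Big((1-\eta)x+\frac\eta k\sum_{i}s_i\Big)\le Q\big((1-\eta)x+\eta z\big)+\frac{2L_Q\eta^2}{k}.$$

**Theorem 1 (Upper bounds).** *Let Assumption 1 hold and let $\epsilon\le1/2$. Run Algorithm 2 with $\ell=kRh+\log100$.*

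*(i) Let $Q$ be convex and let $k$ be an integer with $1\le k\le1/\epsilon$. Set $R=\lceil32L_Q/(k\epsilon)\rceil$, $\eta_t=2/(t+2)$ and $a=\epsilon/(4R)$. With probability at least $0.9$ the output is an $\epsilon$-solution, and*
$$N\le C\Big(\frac r{k\epsilon^2}+\frac h{k^2\epsilon^5}\Big),\qquad T\le\frac{Che^{kh}}{\epsilon^6}.$$

*(ii) For arbitrary $Q$, set $k=1$, $\eta_t=\epsilon/(8L_Q)$, $a=\epsilon^2/(128L_Q)$ and $R=\lfloor L_Q/(2a)\rfloor+1$. With probability at least $0.9$ the output has $\mathcal G\le\epsilon$, and*
$$N\le C\Big(\frac r{\epsilon^2}+\frac h{\epsilon^6}\Big),\qquad T\le\frac{Che^{h}}{\epsilon^8}.$$

The proofs are in Appendix A. In the vector case the total work, including inner gradients, is $(2d)^k\operatorname{poly}(d,n,r,1/\epsilon)$. In the matrix case the search is exponential in $d$ even for $k=1$.

## V. Lower Bounds

A *Gaussian instance* satisfies Assumption 1 with $L=\mu=1$, has a convex objective $Q$, and has the form
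$$f(x,y;\theta)=F(x,y),\qquad g(x,y;\xi)=\tfrac12|y-\xi|^2,\qquad\xi\sim\mathcal N(m,I_n),\qquad n=\lfloor r\rfloor.$$
Thus $y^\star(x)=m$, and $Q(x)=F(\mathbb E(x,\xi))$ is a compositional objective. An algorithm *solves* a class if it returns an $\epsilon$-solution with probability at least $2/3$ on every instance of the class.

**Theorem 2 (Limited computation).** *Let $\epsilon\le c$ and $r\ge16$, and consider an $(N,T)$-algorithm. In (i) and (ii), assume that $d\ge\epsilon^{-4}$, that $k\in[1,c/\epsilon]$ is real, and that $\log T\le\min\{kH,r\}/8$.*

*(i) If the algorithm solves the Gaussian instances, then $N\ge cr/(k\epsilon^2)$.*

*(ii) If it solves the Euclidean Gaussian instances, then $N\ge cr/(\sqrt k\,\epsilon^{3/2})$.*

*(iii) In the matrix case, assume that $d\ge1/\epsilon$ and $\log T\le\min\{\epsilon d,r/8\}$. If the algorithm solves the Euclidean Gaussian instances, then $N\ge cr/\epsilon^2$.*

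Part (iii) matches the $O(r/\epsilon^2)$ bound of SCFW [1, Theorem 2]. Improving that bound by more than a constant factor on the nuclear-norm ball takes exponentially many calls.

**Theorem 3 (Unlimited computation).** *Let $\epsilon\le c$ and $r\ge C$, and let the algorithm know $F$ completely. Solving the Euclidean Gaussian instances requires $N\ge cr/\epsilon$. Achieving $\mathcal G\le\epsilon$ on all of them with probability $2/3$ requires $N\ge cr/\epsilon^2$.*

Let $N^\star(\epsilon,T)$ be the least $N$ for which some $(N,T)$-algorithm solves all instances of Assumption 1 with convex $Q$.

**Corollary 1 (The trade-off).** *Let $\epsilon\le c$, $d\ge\epsilon^{-4}$, $r\ge h/\epsilon^3$ and $\log T\ge3h$, where $T=\infty$ is allowed. Then*
$$c\Big(\frac r\epsilon+\frac{rH}{\epsilon^2\log T}\Big)\le N^\star(\epsilon,T)\le C\Big(\frac r\epsilon+\frac{rh}{\epsilon^2\log T}\Big).$$
*The two sides agree up to a constant in the vector case, and up to $O(\log(1/\epsilon))$ in the matrix case.*

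*Proof.* Apply Theorem 1(i) with $k=\min\{\lfloor\log T/(3h)\rfloor,\lfloor1/\epsilon\rfloor\}$. The first term of its sample bound dominates, because $r\ge h/\epsilon^3$. Since $\epsilon^{-6}\le d^{3/2}\le e^{3h/2}$ and $h$ is large, it makes at most $e^{3kh}\le T$ calls.

For the lower bound, put $k=8\log T/H\ge1$. If $k\le c/\epsilon$, then $kH\le r$ and Theorem 2(i) applies. Otherwise the second term is $O(r/\epsilon)$. Theorem 3 supplies the term $r/\epsilon$ in both cases. ∎

*Remark.* Stationarity behaves differently. In the vector case with $r\ge h/\epsilon^4$, Theorems 1(ii) and 3 show that reaching $\mathcal G\le\epsilon$ takes $\Theta(r/\epsilon^2)$ samples, with either polynomial or unlimited computation.

Our last result removes the oracle model. The randomized exponential time hypothesis (ETH) states that, for some $\delta_0>0$, no bounded-error algorithm decides 3-SAT on $p$ variables in time $O(2^{\delta_0p})$.

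An *explicit instance* is a Gaussian instance in the vector case with $r=n=d$, presented as follows. The algorithm receives the samples rounded to $d$ binary places. It also receives a program of size at most $d^C$ that evaluates $F$ and $\nabla F$ exactly at rational points of $\mathcal X\times\mathbb R^n$, in time $(d+\text{input length})^C$.

**Theorem 4 (Explicit instances).** *Assume randomized ETH. There are constants $c,C$ with the following property. Fix $\epsilon$ and an integer $k$ with $C\le k\le c/\epsilon$. No randomized algorithm that runs in time $d^{ck}$ and uses at most $cr/(k\epsilon^2)$ samples solves the explicit instances for all large $d$.*

Theorem 2 is proved in Appendix B. Theorems 3 and 4 are proved in Appendix C.

## VI. Conclusion

For convex bi-level problems with sufficiently high-dimensional inner noise, the sample complexity moves from $r/\epsilon^2$ to $r/\epsilon$ as the computational budget grows. On the $\ell_1$ ball, saving a factor $k$ in samples costs $d^{\Theta(k)}$ calls.

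The lower bounds are worst-case statements, and particular models may be easier. Three questions remain open. The first is the trade-off for $r<h/\epsilon^3$. The second is the logarithmic factor in the matrix case. The third is the polynomial-time exponent for Euclidean instances on the $\ell_1$ ball, which our results place between $3/2$ and $2$.

## Appendix A: Proof of Theorem 1

### 1) Proof of Lemma 1

The number of inner samples is $\sum_jb_j\le J+N_0/(1-\sqrt q)\le CN_0$.

**Size of the noise.** Let $\zeta$ satisfy (2), and let $\Gamma$ be an independent standard Gaussian vector. Then
$$\mathbb E e^{|\zeta|^2/4}=\mathbb E e^{\langle\Gamma,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\Gamma^\top\Sigma\Gamma/4}=\det(I-\Sigma/2)^{-1/2}\le e^{r/2}.$$
Hence $\Pr(|\zeta|^2>2r+4t)\le e^{-t}$.

Let $\zeta_j$ be the average noise in batch $j$. Conditionally on the earlier batches, $\sqrt{b_j}\,\zeta_j$ satisfies (2). A union bound shows that, with probability at least $1-e^{-\ell}$,
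$$|\zeta_j|\le\delta q^{-(J-j)/4}\ \text{ for all }j,\qquad\delta^2:=\frac{2r+4\ell+4\log J}{N_0}.\tag{3}$$
Note also that $q^J\le1/N_0\le\delta^2$.

**Distance to the solution.** Put $e_j=y_j-y^\star(x)$. The exact gradient step is a $q$-contraction, so $|e_{j+1}|\le q|e_j|+|\zeta_j|$. On the event (3), summing a geometric series gives
$$|e_j|\le Lq^j+C\delta q^{-(J-j)/4}.\tag{4}$$
In particular $|e_J|^2\le C\delta^2$.

**Linearization.** Let $W=I-\nabla^2_{yy}G(x,y^\star(x))/L$, so that $0\preceq W\preceq qI$. By Assumption 1(2),
$$e_{j+1}=We_j-\zeta_j/L+u_j,\qquad|u_j|\le|e_j|^2/2.$$
Unrolling this recursion and using (4), we get
$$\Big|e_J+\frac1L\sum_{j<J}W^{J-1-j}\zeta_j\Big|\le Lq^J+C\sum_{j<J}q^{J-1-j}\big(q^{2j}+\delta^2q^{-(J-j)/2}\big)\le C\delta^2.$$
Let $v=\nabla_yF(x,y^\star(x))$ and $Z=L^{-1}\sum_j\langle W^{J-1-j}v,\zeta_j\rangle$. Since $|v|\le L$ and $F$ is smooth, on the event (3) we have
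$$|F(x,y_J)-Q(x)+Z|\le C\delta^2.$$

**Concentration.** The vectors $W^{J-1-j}v$ are deterministic. Applying (2) conditionally, one batch at a time, shows that $Z$ is sub-Gaussian with variance proxy
$$\sum_j\frac{q^{2(J-1-j)}}{b_j}\le \frac C{N_0}.$$
So $|Z|\le C\sqrt{\ell/N_0}$ with probability at least $1-2e^{-\ell}$. The outer samples are independent of $y_J$, so $|\hat Q(x)-F(x,y_J)|\le\sqrt{2\ell/b}$ with probability at least $1-2e^{-\ell}$.

Finally, $\log J\le C\sqrt{N_0}$. The total error is therefore at most $Ca/\sqrt{C_1}$, where $C$ does not depend on $C_1$. This is at most $a$ when $C_1$ is large. ∎

### 2) Proof of Lemma 2

We use Maurey's sampling argument [22], replacing one atom at a time. Draw $s_1,\dots,s_k\in\mathcal A$ independently with mean $z$, and put
$$p_j=(1-\eta)x+\frac\eta k\big(s_1+\dots+s_j+(k-j)z\big)\in\mathcal X.$$
The increment $p_j-p_{j-1}$ has conditional mean zero and norm at most $2\eta/k$. Smoothness gives $\mathbb EQ(p_j)\le\mathbb EQ(p_{j-1})+2L_Q\eta^2/k^2$. Sum over $j$ and choose an outcome no worse than the mean. ∎

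### 3) Proof of Statement (i)

All points that Algorithm 2 could ever examine form a tree with at most $2e^{kRh}$ nodes. This tree does not depend on the samples. By Lemma 1 and the choice of $\ell$, with probability at least $0.9$ we have $|\hat Q-Q|\le a$ on the entire tree. We work on this event.

Choose $z\in\operatorname{conv}\mathcal A$ with $Q(z)\le\min Q+\epsilon/4$, and let $\Delta_t=Q(x_t)-Q(z)$. Lemma 2 and convexity give
$$\Delta_{t+1}\le(1-\eta_t)\Delta_t+\frac{2L_Q\eta_t^2}k+2a.$$
Multiplying by $(t+1)(t+2)$ yields, for $t<R$,
$$(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+\frac{8L_Q}k+2aR(R+1).$$
Summing over $t$ gives $\Delta_R\le8L_Q/(kR)+2aR\le3\epsilon/4$. Hence $x_R$ is an $\epsilon$-solution.

Since $k\epsilon\le1$, we have $R\le C/(k\epsilon)$, $a\ge ck\epsilon^2$ and $\ell\le Ch/\epsilon$. There are at most $Re^{kh}$ evaluations of $\hat Q$. Lemma 1 now gives the bounds on $N$ and $T$. ∎

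### 4) Proof of Statement (ii)

Work on the same event. Each step that does not trigger the stopping rule lowers $Q$ by at least $2a$. Since $Q(0)-\min Q\le L_Q$, the rule is triggered at some $t<R$.

At that step, every $s\in\mathcal A$ satisfies $Q(x_t+\eta_t(s-x_t))\ge Q(x_t)-6a$. By smoothness,
$$\langle\nabla Q(x_t),x_t-s\rangle\le\frac{6a}{\eta_t}+2L_Q\eta_t=\frac{5\epsilon}8.$$
Passing from $\operatorname{conv}\mathcal A$ to $\mathcal X$ adds at most $\epsilon/4$, so $\mathcal G(x_t)\le\epsilon$. Here $R\le C/\epsilon^2$ and $\ell\le Ch/\epsilon^2$, which give the bounds on $N$ and $T$. ∎

## Appendix B: Proof of Theorem 2

### 1) The hard functions

Write $\bar x=\operatorname{diag}(x)$ in the vector case and $\bar x=(x+x^\top)/2$ in the matrix case. Fix an integer $K\ge1$, a real $k\in(0,K/12]$ and a scale $\beta>0$. Put $\rho^2=\beta k$.

Let $P$ be an orthogonal projector of rank $K$ on $\mathbb R^d$, diagonal in the vector case. Define the overlap
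$$B(x)=\operatorname{tr}\big(P\varphi(K\bar x)\big),\qquad\varphi(t)=\frac t{1+t^2}.$$
Because $|\varphi|\le1/2$, a single large coordinate or eigenvalue contributes little to $B$.

Fix two $C^2$ piecewise polynomial functions with rational coefficients and breakpoints:

- $\omega$ has compact support, and $\omega(t)=t$ on $[-1,1]$.
- $\psi:[0,\infty)\to[0,1]$ satisfies $\psi(0)=0$, and $\psi(t)=1$ for $t\ge1$.

Let $S$ be a finite subset of the unit ball of $\mathbb R^n$ whose points are more than $2\rho$ apart. Put $\Psi(y)=\psi(\operatorname{dist}(y,S)^2/\rho^2)$, with $\Psi\equiv1$ if $S$ is empty. For a small absolute rational constant $c_0\le1$, define
$$F(x,y)=c_0\beta\Big[K^2|x|^2-B(x)+k\,\omega\big(B(x)/k\big)\Psi(y)\Big].\tag{5}$$

**Lemma 3.** *The function (5) has the following properties.*

*(a) If $m\in S$, then $Q=F(\cdot,m)$ is convex, and $|B(x)|\le k$ implies $Q(x)-\min_{\mathcal X}Q>c_0\beta K/10$.*

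*(b) If $|B(x)|<k$ and $\operatorname{dist}(y,S)>\rho$, then $F$ equals $F_0:=c_0\beta K^2|x|^2$ near $(x,y)$.*

*(c) If $k\ge1$ and $\beta\le K^{-2}$, then Assumption 1(1) holds with $L=1$. If $\beta\le k/K^3$, then its Euclidean version holds with $L=1$.*

*Proof.* Let $\Lambda=(K\bar x-\mathrm iI)^{-1}$. Its operator norm is at most $1$, and $B(x)=\operatorname{Re}\operatorname{tr}(P\Lambda)$. Differentiation gives
$$DB[v]=-K\operatorname{Re}\operatorname{tr}(\Lambda P\Lambda\bar v),\qquad D^2B[v,v]=2K^2\operatorname{Re}\operatorname{tr}(\Lambda P\Lambda\bar v\Lambda\bar v).$$
The matrix $\Lambda P\Lambda$ has operator norm at most $1$ and Frobenius norm at most $\sqrt K$. Therefore
$$|DB[v]|\le\min\{K\|v\|,\,K^{3/2}|v|\},\qquad|D^2B[v,v]|\le2K^2|v|^2.\tag{6}$$

(a) Since $\Psi(m)=0$, we have $Q=c_0\beta(K^2|x|^2-B)$, which is convex by (6). At the feasible point $P/(3K)$, or its diagonal in the vector case,
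$$Q=c_0\beta K\Big(\frac19-\frac3{10}\Big)=-\frac{17}{90}c_0\beta K.$$
If $|B(x)|\le k$, then $Q(x)\ge-c_0\beta K/12$. The claim follows from $17/90-1/12>1/10$.

(b) Near such a point the last two terms of (5) cancel.

(c) Let $D=K$ when $x$ is measured by $\|\cdot\|$, and $D=K^{3/2}$ when it is measured by $|\cdot|$. The first two derivatives of $\Psi$ are $O(1/\rho)$ and $O(1/\rho^2)$. Up to absolute constants, the derivatives of $F/c_0$ on $\mathcal X\times\mathbb R^n$ are bounded as follows.

| $x$ | $y$ | $xx$ | $xy$ | $yy$ |
|---|---|---|---|---|
| $\beta(K^2+D)$ | $\beta k/\rho=\rho$ | $\beta K^2+\beta D^2/k$ | $\beta D/\rho=\sqrt{\beta D^2/k}$ | $\beta k/\rho^2=1$ |

Under either hypothesis, $\beta K^2\le1$, $\beta D^2\le k$ and $\rho^2\le1/12$. All entries are then bounded by an absolute constant, and a small $c_0$ gives $L=1$. ∎

### 2) A fixed query has small overlap

In the vector case, take $K$ disjoint blocks of $\lfloor d/K\rfloor$ coordinates. Let $P$ select one coordinate from each block, uniformly and independently. In the matrix case, let $P$ project onto a uniformly random $K$-dimensional subspace.

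**Lemma 4.** *For every fixed $x\in\mathcal X$ we have $\Pr(|B(x)|\ge k)\le\pi$, where*

- *$\pi=e^2d^{-k}$ in the vector case, if $d\ge4K^4$;*
- *$\pi=e^{K^2-kd/2}$ in the matrix case, if $d\ge K$.*

*Proof.* Let $V$ be the matrix absolute value of $\varphi(K\bar x)$. Then $|B(x)|\le\operatorname{tr}(PV)$. The eigenvalues $v_i$ of $V$ lie in $[0,1/2]$. They sum to at most $K$, because $|\varphi(t)|\le|t|$.

In the vector case, convexity gives $d^{v}\le1+2\sqrt d\,v$ for $v\in[0,1/2]$. By independence of the blocks,
$$\mathbb E\,d^{\operatorname{tr}(PV)}\le\exp\Big(\frac{2\sqrt d\,K}{\lfloor d/K\rfloor}\Big)\le\exp\Big(\frac{4K^2}{\sqrt d}\Big)\le e^2.$$

In the matrix case, realize $P$ as the projector onto the column space of a $d\times K$ standard Gaussian matrix $\Gamma$. Rotational invariance gives $\mathbb E[\Gamma\Gamma^\top\mid P]=dP$. By Jensen's inequality,
$$\mathbb E\,e^{\frac d2\operatorname{tr}(PV)}\le\mathbb E\,e^{\frac12\operatorname{tr}(\Gamma\Gamma^\top V)}=\prod_i(1-v_i)^{-K/2}\le e^{K^2}.$$

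Markov's inequality completes both cases. ∎

### 3) Adaptive algorithms

**Lemma 5.** *Let one of the hypotheses of Lemma 3(c) hold. Suppose that*
$$n\ge16,\qquad N\le \frac n{16\rho^2},\qquad T\le e^{n/4},\qquad (T+1)\pi\le\frac14.$$
*Then for every $(N,T)$-algorithm there is a Gaussian instance of the form (5) on which its error exceeds $c_0\beta K/10$ with probability at least $1/2$.*

*Proof.* Draw $P$ as above. Independently, draw $m$ uniformly from the ball of radius $2\rho\le1$ about the origin, and set $S=\{m\}$. Define a *reference run* that uses the true samples and the algorithm's random bits, but answers every outer call using $F_0$.

The reference run is independent of $P$. By Lemma 4, the probability that one of its queries or its output has $|B|\ge k$ is at most $1/4$.

Let $E$ be the event that some reference query has $|y-m|\le\rho$. If the samples were drawn from $\mathcal N(0,I_n)$, the run would be independent of $m$. A comparison of volumes would then bound the probability of $E$ by $T2^{-n}$. Given $m$, the likelihood ratio of the true samples with respect to that law has second moment $e^{N|m|^2}\le e^{n/4}$. By the Cauchy–Schwarz inequality,
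$$\Pr(E)\le\big(e^{n/4}\,T\,2^{-n}\big)^{1/2}\le(\sqrt e/2)^{n/2}\le1/4.$$

Outside these two events, Lemma 3(b) and induction on the calls show that the true run equals the reference run. Its output has $|B|<k$, so Lemma 3(a) applies. Averaging over $(P,m)$ yields a fixed instance. ∎

### 4) Choice of parameters

Since $n=\lfloor r\rfloor\ge r/2$, the condition $\log T\le r/8$ implies $T\le e^{n/4}$. We use the following parameters, where in part (iii) we take $k=10\epsilon/c_0$.

| Part | $K$ | $\beta$ | $\rho^2=\beta k$ |
|---|---|---|---|
| (i) | $\lfloor c_0/(10\epsilon)\rfloor$ | $K^{-2}$ | $\le Ck\epsilon^2$ |
| (ii) | $\lfloor\sqrt{c_0k/(10\epsilon)}\rfloor$ | $k/K^3$ | $\le C\sqrt k\,\epsilon^{3/2}$ |
| (iii) | $1$ | $k$ | $\le C\epsilon^2$ |

For small $c$, each row satisfies $k\le K/12$, $c_0\beta K/10\ge\epsilon$, and the relevant hypothesis of Lemma 3(c).

In (i) and (ii) we have $K\le1/(10\epsilon)$ and $d\ge\epsilon^{-4}$. Lemma 4 then gives $\pi\le e^2e^{-kH/4}$ for both constraint sets. Hence $(T+1)\pi\le2e^2e^{-kH/8}$. This is at most $1/4$, because $k\ge1$ and $H\ge4\log(1/\epsilon)$ is large.

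In (iii) we have $\pi\le e^{1-5\epsilon d}$, so $(T+1)\pi\le2e^{1-4\epsilon d}\le1/4$.

By Lemma 5, a successful algorithm needs $N>n/(16\rho^2)$. The last column of the table gives the three bounds. ∎

## Appendix C: Proofs of Theorems 3 and 4

### 1) Hiding a string in the inner solution

We use a standard fact about codes [24], with padding to reach every length. There is a constant $\gamma\in(0,1)$ such that, for all large $n$ and for $n'=\lceil\gamma n\rceil$, some code $\operatorname{Enc}:\mathbb F_2^{n'}\to\{\pm1\}^n$ can be encoded, and decoded from up to $\gamma n$ errors, in polynomial time.

Given $\rho$, choose a power of two $\tau$ with $1\le\tau\sqrt{\gamma n}/\rho\le2$. Put $m_u=\tau\operatorname{Enc}(u)$. Then $|m_u|^2\le4\rho^2/\gamma$. This is at most $1$ in both applications below, since $\epsilon$ is small.

If $|y-m_u|\le\rho$, the signs of $y$ differ from $\operatorname{Enc}(u)$ in at most $\rho^2/\tau^2\le\gamma n$ places. So $u$ can be decoded from $y$. In particular, the points $m_u$ are more than $2\rho$ apart.

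The next statement is a Gaussian form of the leftover hash lemma [23].

**Lemma 6.** *Let $u\in\mathbb F_2^{n'}$, $M\in\mathbb F_2^{p\times n'}$ and $U\in\mathbb F_2^p$ be independent and uniform. Let $\Xi$ consist of $N$ samples from $\mathcal N(m_u,I_n)$. Suppose that $p\le\gamma n/4$ and $N\le\gamma^2n/(16\rho^2)$. Then, for every fixed $w\in\mathbb F_2^p$, the laws of $(M,Mu+w,\Xi)$ and $(M,U,\Xi)$ are within $e^{-\gamma n/8}$ in total variation.*

*Proof.* By translation we may take $w=0$. Let $\lambda_u$ be the density of $\Xi$ given $u$, relative to $N$ standard Gaussian samples. Let $\mathbb E_0$ denote expectation under the latter law. The two laws in the statement have density difference
$$D(M,z,\Xi)=\mathbb E_u\big[(\mathbf 1\{Mu=z\}-2^{-p})\lambda_u(\Xi)\big].$$
For $u\ne u'$ we have $\Pr(Mu=Mu')=2^{-p}$. Therefore
$$\mathbb E_M\sum_zD^2=\mathbb E_{u,u'}\big[\lambda_u\lambda_{u'}\big(\Pr(Mu=Mu')-2^{-p}\big)\big]\le2^{-n'}\mathbb E_u\lambda_u^2.$$
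Also $\mathbb E_0\lambda_u^2=e^{N|m_u|^2}\le e^{\gamma n/4}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0\mathbb E_M\sum_z|D|\le\big(2^{p-n'}e^{\gamma n/4}\big)^{1/2}\le e^{-\gamma n/8}.\qquad∎$$

### 2) Proof of Theorem 3

Take $p=1$ and a uniform bit $w$. Put $z=Mu+w$ and $m=m_u$. Let $t$ be the first entry of $x$, and define
$$F(x,y)=c_0\big[t^2-\rho^2\chi(y)\varphi(t/\rho)\big],\qquad\chi(y)=\sum_{v\in\mathbb F_2^{n'}}(-1)^{Mv+z}\Big(1-\psi\Big(\frac{|y-m_v|^2}{\rho^2}\Big)\Big).$$
The summands have disjoint supports. The first two Euclidean derivatives of $F/c_0$ are therefore bounded by an absolute constant on $\mathcal X\times\mathbb R^n$, and a small $c_0$ gives $L=1$.

Since $\chi(m)=(-1)^w$, the objective is
$$Q=c_0\big[t^2-(-1)^w\rho^2\varphi(t/\rho)\big].$$
It is convex, because $|\varphi''|\le2$.

Suppose that $w=0$ and $t\le0$. Then $Q\ge0$, whereas $Q\le-c_0\rho^2/6$ at $t=\rho/3$. Convexity also gives $Q'(t)\le Q'(0)=-c_0\rho$. Hence $\mathcal G(x)\ge Q'(t)(t-1)\ge c_0\rho$. The case $w=1$, $t\ge0$ is symmetric.

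Choose $\rho^2=7\epsilon/c_0$ for the first claim and $\rho=2\epsilon/c_0$ for the second. In each case a successful output reveals $w$ through the sign of $t$.

The algorithm's entire input is a function of $(M,z,\Xi)$. If $N\le\gamma^2n/(16\rho^2)$, Lemma 6 bounds its average success probability by $1/2+e^{-\gamma n/8}$. This is less than $2/3$ for large $n$, and both claims follow. ∎

### 3) Proof of Theorem 4

Suppose that such an algorithm exists. By the Valiant–Vazirani lemma [25], adding a suitable random system of affine equations over $\mathbb F_2$ to a satisfiable formula on $p$ variables leaves exactly one solution with probability $\Omega(1/p)$. It therefore suffices to find, with constant probability, the unique solution $w$ of a polynomial-time checkable predicate $\Phi$ on $p$ bits. By adding variables that are forced to zero, we may assume that $p=k\nu$ for an integer $\nu$. We may also assume that $p$ is large.

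**The instance.** Take $K=\lfloor c_0/(10\epsilon)\rfloor$, $\beta=K^{-2}$ and $\rho^2=k/K^2$, as in Theorem 2(i). Set $d=n=K2^\nu$, and index the coordinates of $x$ by $\{1,\dots,K\}\times\mathbb F_{2^\nu}$.

Identify $p$-bit strings with polynomials of degree less than $k$ over $\mathbb F_{2^\nu}$. Fix distinct field elements $\alpha_1,\dots,\alpha_K$, and let $P$ select the coordinates $(j,w(\alpha_j))$. Any $k$ of these coordinates determine $w$.

For $M\in\mathbb F_2^{p\times n'}$ and $z\in\mathbb F_2^p$, put $S=\{m_v:Mv+z=w\}$. Define $F$ by (5).

**Evaluating $F$ without knowing $w$.** The program contains only $\Phi$, $M$, $z$ and the numerical parameters. At a point $(x,y)\in\mathcal X\times\mathbb R^n$ it runs two tests.

*The $x$-test* lists the coordinates with $|x_i|\ge K^{-2}$. There are at most $K^2$ of them. For each choice of $k$ listed coordinates with distinct first indices, it interpolates a polynomial and checks $\Phi$. If the test does not find $w$, then at most $k-1$ of the coordinates selected by $P$ are listed. In that case
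$$|B(x)|\le\frac{k-1}2+K\cdot\frac K{K^2}=\frac{k+1}2<k.\tag{7}$$

*The $y$-test* decodes the signs of $y$ to a string $v$. It then checks that $|y-m_v|^2\le\rho^2$ and that $Mv+z$ satisfies $\Phi$. It succeeds exactly when $\operatorname{dist}(y,S)\le\rho$. In that case it yields $w$ and the nearest point of $S$. If it fails, then $\Psi=1$ near $y$.

If either test finds $w$, the program knows $P$ and evaluates (5) and its gradient directly. If both fail, it returns the value and gradient of $F_0$. This answer is correct by (7) and Lemma 3(b).

All real arithmetic is rational. The cost is $K^{2k}\operatorname{poly}(p)+\operatorname{poly}(d,\text{input length})$. Since $K$ and $k$ are fixed, for large $d$ this is a polynomial with an absolute exponent.

**The reduction.** Draw $u$, $M$ and $z$ independently and uniformly. Draw $N=\lfloor cr/(k\epsilon^2)\rfloor$ samples from $\mathcal N(m_u,I_n)$. Their rounded values can be generated in polynomial time with total variation error $o(1)$. Run the assumed algorithm on the program and the samples for $d^{ck}$ steps. If it returns a feasible point, apply the $x$-test to that point.

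For the analysis, consider the same experiment with $z=Mu+w$. Then $m_u\in S$, so by Lemma 3 the input is a valid explicit instance. With probability at least $2/3$, the algorithm returns an $\epsilon$-solution. That point has $|B|>k$ by Lemma 3(a), so by (7) the $x$-test finds $w$.

For small $c$ we have $N\le\gamma^2n/(16\rho^2)$, and for large $p$ we have $p\le\gamma n/4$. By Lemma 6, the inputs in the two experiments differ by $o(1)$ in total variation. The reduction therefore finds $w$ with probability at least $1/2$.

Its running time is $\tilde O(d^{ck})+d^{C'}$ for an absolute constant $C'$. If $k\ge C'/c$, this is $\tilde O(2^{cp})$, because $d=K2^{p/k}$. Repeating the whole procedure $O(p)$ times, and verifying each candidate solution, decides 3-SAT with bounded error in time $\operatorname{poly}(p)\,2^{cp}$. For $c<\delta_0$ this contradicts randomized ETH. ∎
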